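# The Number of Local Solutions and the Complexity of a Nonconvex Single Facility Location Problem in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A facility is to be located in $R^m$ so as to maximize a sum of strictly convex decreasing functions of its distances to $n$ districts. We ask how difficult this can be, as a function of $n$ alone, when $m$ is unrestricted. For the rectangular norm there are at most $2^{(n-1)^2}$ local solutions. We show that a sum of $n$ translates of $e^{-|x|_1}$ can have $(\pi/2)^{n^2-O(n\log n)}$ of them, in a dimension exponential in $n$. For this norm and exponential attraction, polyhedral annexation can require $2^{\Omega(n^2)}$ iterations, and the Exponential Time Hypothesis excludes running time $2^{o(n^2)}$ times a polynomial. Both exponents have the best possible order. For a polyhedral norm given by linear inequalities, the problem is NP-hard already with three districts.

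**Key words.** Facility location, local maxima, rectangular norm, polyhedral annexation method, computational complexity.

## 1. Introduction

Tuy and Al-Khayyal [15], following Idrissi *et al.* [7], study the problem

$$\max_{x\in R^m}\ \varphi(x):=\sum_{j=1}^n q_j[h_j(x)]. \tag{P}$$

We take it in its location form. Thus $h_j(x)$ is the distance, in a polyhedral norm, from $x$ to a district $a_j\in R^m$. Each attraction function $q_j:R_+\to R_+$ is strictly convex, strictly decreasing, and tends to zero. The standard example is *exponential attraction*, $q_j(t)=w_je^{-t}$, where $w_j>0$ is a population.

The method of [7] finds a local solution in the plane. The method of [15] finds a global one in any dimension by taking the $n$ distances as its variables. It meets the location $x$ only inside Fermat–Weber subproblems, and its practical range is estimated in [15] in terms of $n$ only. This suggests a question that does not seem to have been raised. *Is the difficulty of (P) bounded in terms of the number of districts, however large the dimension, and if so, how fast does it grow?* The usual candidate set does not tell us, since the rectangular norm $|\cdot|_1$ can have $n^m$ intersection points.

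The purpose of this paper is to show that the growth is $2^{\Theta(n^2)}$ for the rectangular norm. Let $L(n,m)$ be the largest number of local solutions of (P) under this norm, with at most $n$ districts in $R^m$. We prove that

$$(\pi/2)^{n^2-O(n\log n)}\le \sup_m L(n,m)\le 2^{(n-1)^2},$$

and we find $\log L(n,m)$ asymptotically when $\log m=o(n)$. For exponential attraction, the order $n^2$ also governs the logarithm of the worst-case iteration count of [15], when its subproblems are solved at vertices. Under the Exponential Time Hypothesis (ETH) it governs that of the best running time. For general polyhedral norms, given by inequalities, the answer is negative unless P = NP.

The upper bounds are routine. They count the cells of a hyperplane arrangement, as in Onn and Rothblum [10] and Onn and Rozenblit [11], where coefficients of bounded size already give bounds independent of the number of variables. By Zuev's theorem on threshold functions [16], there can be $2^{n^2-o(n^2)}$ cells. What is new is that so many candidates can be local solutions of a single instance with only $n$ terms, and that the search among them is hard.

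The closest counting results concern Gaussian mixtures. Edelsbrunner *et al.* [5] found sums of $n$ translates of one Gaussian with about $n^{1.262}$ modes. Améndola *et al.* [1] obtained $\binom nm+n$ modes with unequal covariances, and a general upper bound; see [2, 9] for recent progress. The closest hardness results concern zonotopes [3, 4, 6]. They show that the enumeration of vertices is essentially optimal for containment and norm maximization, with the dimension of the zonotope as parameter. They need arbitrarily many generator directions in a fixed dimension, so they do not apply here, where all generators have entries $\pm1$.

Section 2 contains the upper bounds. Section 3 gives a construction that underlies all our lower bounds for the rectangular norm. It is applied to local solutions in Section 4 and to algorithms in Section 5. Section 6 comments on the results, and Section 7 treats other norms and several facilities.

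## 2. Basic Properties

Until Section 7 we have $h_j(x)=|x-a_j|_1$ and $n\ge2$. We write $\varphi^*$ for the optimal value of (P), $\mathbf 1$ for a vector of ones, and $e^i$ for the unit vectors. As in [15], let

$$D=\{t\in R^n: h(x)\le t \text{ for some } x\},\qquad f(t)=\sum_j q_j(t_j).$$

For $s\ge0$, let $R(s)$ be the Fermat–Weber problem $\min_x\langle s,h(x)\rangle$, and $\mu(s)$ its value.

A *split* is a nonempty proper set of districts of the form $J=\{j:a_{ji}\le\tau\}$. It defines the hyperplane $\sum_{j\in J}s_j=\sum_{j\notin J}s_j$. Call $s>0$ *generic* if it lies on none of these hyperplanes. Then $R(s)$ has a unique solution $x(s)$, the coordinatewise weighted median, which depends only on the cell of the arrangement containing $s$. Let $X$ be the set of all these points $x(s)$.

PROPOSITION 1. *We have $|X|\le\min\{n^m,\,(em)^{n-1},\,2^{(n-1)^2}\}$. For rational districts, $X$ can be listed in time $2^{(n-1)^2}$ times a polynomial in the input length.*

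*Proof.* Each coordinate of $x(s)$ takes at most $n$ values. The number $N$ of hyperplanes is at most $m(n-1)$ and at most $2^{n-1}-1$. They divide the simplex $\{s>0:\sum s_j=1\}$ into at most $\sum_{i\le n-1}\binom Ni$ cells. The two bounds on $N$ give $(em)^{n-1}$ and $(N+1)^{n-1}\le 2^{(n-1)^2}$. To list the cells, insert the hyperplanes one at a time and test each existing cell by linear programming. □

PROPOSITION 2. *We have $D=\operatorname{conv}h(X)+R^n_+$. The set $X$ contains a global solution and every local solution of (P).*

*Proof.* The set $D$ is a polyhedron with recession cone $R^n_+$. A vertex $t$ of $D$ is the unique minimizer of $\langle s,\cdot\rangle$ for an open set of $s>0$, hence for a generic $s$. So $t=h(x(s))$, and $x(s)$ is the only point with $h(x)\le t$. This proves the formula for $D$. Since $f$ is convex and decreasing, $X$ contains a global solution.

It remains to show that $t=h(x)$ is a vertex when $x$ is a local solution. Otherwise there are $d\ne0$ and points $x^\pm$ with $h(x^\pm)\le t\pm d$. For $0<\theta<1$, the convexity of $h$ and the strict convexity of $f$ give

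$$\varphi(x+\theta(x^+-x))+\varphi(x+\theta(x^--x))\ge f(t+\theta d)+f(t-\theta d)>2\varphi(x).$$

For small $\theta$ this is a contradiction. □

For exponential attraction, call $x$ *sharp* if the derivatives of $\varphi$ at $x$ in the $2m$ directions $\pm e^i$ are all negative. Near $x$, the function $\varphi$ is smooth on each orthant with apex $x$. Hence a sharp point is a strict local solution.

## 3. Construction

We use a group of large districts whose attractions cancel to first order, so that a convex quadratic remains. Small districts then add a piecewise linear term of the same size.

Let $k$ be even. A vector $\sigma\in\{\pm1\}^k$ is *balanced* if its entries sum to zero. The data of the construction are:

- balanced vectors $\sigma^1,\dots,\sigma^m$, a number $\alpha>0$ and a vector $c\in R^k$;
- positive numbers $v_1,\dots,v_\ell$, and numbers $u_i=\sum_l \epsilon_{li}v_l$ with $\epsilon_{li}=\pm1$, for $i=1,\dots,m$;
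- an integer $b\ge1$.

With $v=(1,2,\dots,2^{\ell-1})$, each $u_i$ can be any of the $2^\ell$ elements of

$$U_\ell=\{1-2^\ell,\,3-2^\ell,\,\dots,\,2^\ell-1\}.$$

One more entry $v_l=1$ gives instead all even integers in $[-2^\ell,2^\ell]$.

Let $\Gamma=\{-b,-b+2,\dots,b\}$ and $\psi(\zeta)=\sum|\zeta-\kappa|$, where the sum is over the $b-1$ points $\kappa\in\Gamma$ with $|\kappa|<b$. Between consecutive points $\kappa,\kappa+2$ of $\Gamma$, the slope of $\psi$ is $\kappa+1$. On $Z=[-b,b]^m$ define

$$y(z)=\sum_i z_i\sigma^i,\qquad G(z)=\frac\alpha2|y(z)|_2^2+\langle c,y(z)\rangle+\sum_i\big(bu_iz_i-\psi(z_i)\big).$$

Call $z\in\Gamma^m$ *stable* if the numbers $g_i=\langle\sigma^i,\alpha y(z)+c\rangle+bu_i$ satisfy

$$g_i<z_i+1\ \text{ when } z_i<b,\qquad g_i>z_i-1\ \text{ when } z_i>-b. \tag{1}$$

This says that $G$ has a negative derivative at $z$ in every coordinate direction that stays in $Z$. For $b=1$ we have $\psi=0$, and (1) reads $z_ig_i>0$.

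PROPOSITION 3. *Let $0<\eta\le1/(bm)$ and $\eta|c|_\infty<\alpha$. There is an instance of (P) with exponential attraction and $k+\ell+b-1$ districts in $R^m$ that has the following properties.*

(a) *The maximum of $\varphi$ is attained in $\eta Z$, and for $z\in Z$,*

$$\big|e^{\eta bm}\varphi(\eta z)-K_\eta-\eta^2G(z)\big|\le B\eta^3.$$

*Here $K_\eta$ is an explicit constant and $B=(bm)^3(k\alpha+|c|_1+b\sum v_l+b)$.*

(b) *If $\eta$ is small enough, then $\eta z$ is sharp for every stable $z$.*

*Proof.* Use the following districts, of which the first $k$ are called *large*.

| Index | Position | Population |
|---|---|---|
| $j=1,\dots,k$ | $\eta b(\sigma^1_j,\dots,\sigma^m_j)$ | $\alpha+\eta c_j$ |
| $l=1,\dots,\ell$ | $\eta b(\epsilon_{l1},\dots,\epsilon_{lm})$ | $\eta bv_l$ |
| $\kappa\in\Gamma$, $-b<\kappa<b$ | $\eta\kappa\mathbf 1$ | $\eta$ |

All of them lie in $\eta Z$, so projection onto $\eta Z$ increases no distance. For $z\in Z$, the distance from $\eta z$ to large district $j$ is $\eta(bm-y_j)$, and

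$$e^{\eta bm}\varphi(\eta z)=\sum_j(\alpha+\eta c_j)e^{\eta y_j}+\eta b\sum_l v_le^{\eta\sum_i\epsilon_{li}z_i}+\eta\sum_\kappa e^{\eta(bm-|z-\kappa\mathbf 1|_1)}. \tag{2}$$

Every exponent is at most $\eta bm\le1$ in absolute value. For $|\zeta|\le1$ we have $|e^\zeta-1-\zeta|\le\zeta^2$ and $|e^\zeta-1-\zeta-\zeta^2/2|\le|\zeta|^3$. Expand (2), noting that $\sum_jy_j=0$ because the $\sigma^i$ are balanced. This gives (a) with

$$K_\eta=k\alpha+\eta\Big(\sum c_j+b\sum v_l+b-1\Big)+\eta^2(b-1)bm.$$

Now differentiate (2) in a coordinate direction that stays in $Z$, and use $\sum_jy_j=0$ again. The derivative, divided by $\eta^2$, tends to that of $G$ as $\eta\to0$. In a coordinate direction that leaves $Z$, all distances increase. This proves (b). □

In a Hadamard matrix of order $k$ whose first row is $\mathbf 1$, the other rows $\rho^1,\dots,\rho^{k-1}$ are balanced and orthogonal. Such matrices exist when $k$ is a power of two, and when $k-1$ is a prime congruent to 3 modulo 4 [12]. By the prime number theorem for progressions, the ratio of consecutive available orders tends to one.

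PROPOSITION 4. *Let $k\ge2$ be a Hadamard order, $1\le d\le k-1$, $\ell\ge0$ and $b\ge1$. There are data with $m=d2^\ell$ for which $G$ has at least $(b2^\ell+1)^d$ stable points, with distinct integer vectors $y(z)$. If $b=1$, all these points maximize $G$.*

*Proof.* Index the coordinates by pairs $(i,u)$ with $1\le i\le d$ and $u\in U_\ell$. Give coordinate $(i,u)$ the vector $\rho^i$ and the number $u$, and take $\alpha=1/k$, $c=0$. With $Y_i=\sum_uz_{iu}$, we have $y=\sum_iY_i\rho^i$ and $g_{iu}=Y_i+bu$.

Choose any $Y_1,\dots,Y_d$ in $\{-b2^\ell,-b2^\ell+2,\dots,b2^\ell\}$. Let $z_{iu}$ be the projection of $Y_i+bu$ onto $[-b,b]$. By parity, $z_{iu}\in\Gamma$. The intervals $[-bu-b,-bu+b]$ tile $[-b2^\ell,b2^\ell]$, so the sum of the projections is an odd function of $Y_i$ with slope one on that range. Hence $\sum_uz_{iu}=Y_i$, and (1) holds.

If $b=1$, then $G=\sum_i(\frac12Y_i^2+\sum_uuz_{iu})$ is convex, so its maximum is attained at a vertex of $Z$. At a vertex with given $Y_i$, the inner sum is largest when the entries $+1$ go with the largest $u$, as they do at the points above. It then equals $\frac12(4^\ell-Y_i^2)$. So all these points have the maximal value $d\,4^\ell/2$. □

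## 4. Local Solutions

Adding a coordinate in which all districts agree preserves local solutions. Thus $L(n,m)$ is nondecreasing in both arguments.

THEOREM 1. (a) *If $n\ge2m$, then $(n-2m+2)^m\le L(n,m)\le n^m$.*

(b) *If $n\to\infty$ and $\log m=o(n)$, then*

$$\log L(n,m)=(1+o(1))\min\{m,n\}\,\log\max\{m,n\}.$$

*The lower bounds are attained with exponential attraction.*

*Proof.* The upper bounds follow from Propositions 1 and 2. For the lower bounds we apply Propositions 3 and 4.

For (a), let $k\le2m$ be the least power of two exceeding $m$. Take $d=m$, $\ell=0$ and $b=n-k+1$.

For (b), fix $0<\delta<1/4$. For large $n$, choose a Hadamard order $k$ between $(1-3\delta)n$ and $(1-2\delta)n$, and put

$$b=\lfloor\delta n\rfloor,\qquad d=\min\{m,k-1\},\qquad \ell=\lfloor\log_2(m/d)\rfloor\le\delta n.$$

This uses at most $n$ districts and at most $m$ coordinates. Moreover,

$$d\ge(1-4\delta)\min\{m,n\},\qquad b2^\ell\ge\frac{\delta nm}{4d}\ge\frac\delta4\max\{m,n\}.$$

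Since $L(n,m)\ge(b2^\ell)^d$ and $\delta$ is arbitrary, (b) follows. □

In the plane, therefore, at least $(n-2)^2$ of the $n^2$ intersection points can be local solutions.

When $m$ is unrestricted, Proposition 4 gives $2^{n^2/4-o(n^2)}$ local solutions, because half of the districts are spent on the numbers $u_i$. We can do much better by using all balanced vectors at once.

Let $\Sigma$ be the set of balanced vectors, and let $E$ denote the average over $\sigma\in\Sigma$. Write $[\zeta]$ for the integer nearest to $\zeta$, and $\omega(\zeta)=\zeta-[\zeta]$. For $\xi\in[0,1]^k$ put

$$\Delta(\xi)=E\big(\sigma\,\omega(\langle\sigma,\xi\rangle)\big)\in R^k.$$

LEMMA 1. *For every $j$, $\ \int_{[0,1]^k}|\Delta_j(\xi)|\,d\xi\le2k^2(2/\pi)^k$.*

*Proof.* In $L^2[0,1]$ we have $\omega(\zeta)=\sum_{r\ge1}(-1)^{r+1}\sin(2\pi r\zeta)/(\pi r)$. The part with $r>4^k$ has norm at most $2^{-k}$. Each $\langle\sigma,\xi\rangle$ is uniformly distributed modulo one, so this part contributes at most $2^{-k}$ to the integral.

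For a fixed $r\ge1$, an integration over $\theta$ selects the balanced vectors among all sign vectors:

$$\sum_{\sigma\in\Sigma}\sigma_je^{2\pi\mathrm ir\langle\sigma,\xi\rangle}=\int_0^1 2\mathrm i\sin2\pi(r\xi_j+\theta)\prod_{j'\ne j}2\cos2\pi(r\xi_{j'}+\theta)\,d\theta.$$

For fixed $\theta$, the $k$ factors depend on different variables, and each has mean modulus $4/\pi$. So the left side has mean modulus at most $(4/\pi)^k$. Since $|\Sigma|\ge2^k/(k+1)$, summing over $r\le4^k$ gives

$$\int|\Delta_j|\le\frac{(k+1)(1+k\ln4)}{\pi}\Big(\frac2\pi\Big)^k+2^{-k}\le2k^2\Big(\frac2\pi\Big)^k.\qquad\square$$

THEOREM 2. *For the rectangular norm,*

$$(\pi/2)^{n^2-O(n\log n)}\le\sup_mL(n,m)\le2^{(n-1)^2}.$$

*The lower bound is attained with $q_j(t)=e^{-t}$ for all $j$, and with $m\le n2^n$.*

*Proof.* Only the lower bound remains to be proved. Let $n$ be large, and let $k$ be the largest even number with $k+\ell\le n$, where $\ell=\lceil\log_2k\rceil$. Take $b=1$ and $\alpha=(k-1)/(k|\Sigma|)$. Use one coordinate for each pair $(\sigma,u)$ with $\sigma\in\Sigma$, $u$ odd and $|u|<k$. We shall choose $c$ by a volume argument.

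For $\xi\in[0,1]^k$ we have $|\langle\sigma,\xi\rangle|\le k/2$. Discard the null set on which some $2\langle\sigma,\xi\rangle$ is an odd integer, and define

$$z_{\sigma u}(\xi)=\operatorname{sign}(2\langle\sigma,\xi\rangle+u),\qquad \Psi(\xi)=\xi-\frac\alpha2\,y(z(\xi)).$$

If $c=2\Psi(\xi)$, then $\alpha y+c=2\xi$ and $g_{\sigma u}=2\langle\sigma,\xi\rangle+u$, so $z(\xi)$ is stable. Also, $\xi$ is determined by $c$ and $z(\xi)$. Thus distinct preimages of $c/2$ under $\Psi$ give distinct stable points.

We have $\sum_uz_{\sigma u}(\xi)=2[\langle\sigma,\xi\rangle]$. Since $E(\sigma_j\sigma_{j'})=-1/(k-1)$ for $j\ne j'$, we also have

$$E(\sigma\langle\sigma,\xi\rangle)=\frac k{k-1}(\xi-\bar\xi\mathbf 1),$$

where $\bar\xi$ is the mean of the entries of $\xi$. Therefore

$$\Psi(\xi)=\bar\xi\,\mathbf 1+\frac{k-1}k\Delta(\xi).$$

Put $\delta=4k^3(2/\pi)^k$, which is less than $1/2$ for large $k$. By Lemma 1 and Markov's inequality, the set $A=\{\xi:|\Delta(\xi)|_\infty\le\delta\}$ has volume at least $1/2$. Its image under $\Psi$ lies in the sum of the segment $[0,\mathbf 1]$ and the cube $[-\delta,\delta]^k$. This sum has volume

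$$(2\delta)^k+k(2\delta)^{k-1}\le(k+1)(2\delta)^{k-1}.$$

On each of the finitely many cells where $z(\xi)$ is constant, $\Psi$ is a translation. Hence the number of preimages in $A$, integrated over $R^k$, equals the volume of $A$. So some point has at least

$$\frac{1}{2(k+1)(2\delta)^{k-1}}=(\pi/2)^{n^2-O(n\log n)}$$

preimages. Take $c$ to be twice this point. Proposition 3 then gives that many sharp points.

It remains to equalize the populations. Let $w^*=\max_jw_j$. Append one coordinate for each district $j$, in which district $j$ is placed at $\ln(w^*/w_j)$ and all the others at $0$. Give every district population one.

Let $x$ be one of the sharp points above, and put $s_j=w_je^{-h_j(x)}$. At $(x,0)$ the derivatives in the old coordinates are merely divided by $w^*$. In the $j$th new coordinate, both derivatives are at most $(s_j-\sum_{j'\ne j}s_{j'})/w^*$. This is negative for small $\eta$, because $s_j\to\alpha$ for the $k\ge4$ large districts and $s_j\to0$ for the rest. So $(x,0)$ is sharp. The dimension is at most $k|\Sigma|+n\le n2^n$. □

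## 5. Complexity

In this section the attraction is exponential, and $f$ is defined by the same formula on all of $R^n$.

We recall the algorithm of [15], written in terms of the weights $s$. It starts from points $t^0,\bar t\in D$ with $f(t^0)<f(\bar t)$. It also uses a point $p^0=t^0-\lambda\mathbf 1$ with $\lambda>0$ and $f(p^0)\le f(\bar t)$. Iteration $\nu=1,2,\dots$ works with the polytope

$$S_\nu=\{s\ge0:\langle s,t^0-p^i\rangle\le1,\ i=0,\dots,\nu-1\}.$$

*Step 1.* Solve $R(s)$ at every vertex of $S_\nu$. Stop if $\langle s,t^0\rangle-\mu(s)\le1$ at all of them.

*Step 2.* Otherwise, choose a vertex $s^\nu$ that violates this inequality most. Let $t^\nu$ be the distance vector of the solution found for $R(s^\nu)$. Replace $\bar t$ by $t^\nu$ if $t^\nu$ is better.

*Step 3.* Put $p^\nu=t^0+\theta_\nu(t^\nu-t^0)$, where $\theta_\nu\ge1$ is the largest number for which $f(p^\nu)\le f(\bar t)$.

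The number $\theta_\nu$ is finite, since the violation forces $t^\nu_j<t^0_j$ for some $j$. By Proposition 2, every $R(s)$ has a solution in $X$.

THEOREM 3. *Take the rectangular norm and exponential attraction. If the subproblems are solved at points of $X$, the algorithm stops after at most $2^{(n-1)^2}+1$ iterations. There are instances on which it needs at least $2^{n^2/4-o(n^2)}$ iterations, for all starting data and all choices of subproblem solutions.*

*Proof.* If $1\le i<\nu$, then $s^\nu\in S_\nu$ gives

$$\langle s^\nu,t^0-t^i\rangle\le1/\theta_i\le1<\langle s^\nu,t^0-t^\nu\rangle.$$

So the vectors $t^\nu$ are distinct, and there are at most $|X|+1$ iterations.

For the lower bound, apply Propositions 3 and 4 with a Hadamard order $k\sim n/2$, and with $d=k-1$, $\ell=n-k$, $b=1$. Suppose that the algorithm stops in iteration $N$. By the stopping test and convexity, $\langle s,t^0-t\rangle\le1$ for all $s\in S_N$ and $t\in D$.

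Let $z$ be one of the $(2^\ell+1)^{k-1}$ stable points. Put $t=h(\eta z)$ and $s=-\nabla f(t)>0$. The number $M=\max_{i<N}\langle s,t^0-p^i\rangle$ is positive because of $p^0$, and $s/M\in S_N$. Hence $\langle s,t^0-t\rangle\le M$. In other words, some $p\in\{p^0,\dots,p^{N-1}\}$ satisfies $\langle s,p-t\rangle\le0$.

We have $f(p)\le\varphi^*$. Since $z$ maximizes $G$, Proposition 3(a) gives $\varphi^*-f(t)\le2B\eta^3$. With $\delta_j=p_j-t_j$, it follows that

$$\sum_js_j(e^{-\delta_j}-1+\delta_j)=f(p)-f(t)+\langle s,p-t\rangle\le2B\eta^3.$$

Every term on the left is nonnegative. For a large district, $s_j\ge e^{-2}/k$, so $|\delta_j|\ge\eta/2$ would make its term at least $\eta^2/(12e^2k)$. For small $\eta$ we conclude that $|\delta_j|<\eta/2$ for all large districts.

Distinct stable points have distinct integer vectors $y$, so their distances to some large district differ by at least $\eta$. They therefore require distinct points $p$. Hence $N\ge(2^\ell+1)^{k-1}$. □

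We turn to arbitrary algorithms. We use the fact that, under ETH, 3-colourability of graphs with $N$ vertices cannot be decided in time $2^{o(N)}$ [8].

THEOREM 4. *Take the rectangular norm, exponential attraction, and rational data of length $I$. A point $x$ with $\varphi(x)\ge(1-\varepsilon)\varphi^*$ can be found in time*

$$2^{(n-1)^2}(I+\log(1/\varepsilon))^{O(1)}.$$

*Unless ETH fails, no deterministic algorithm finds one in time $2^{o(n^2)}(I/\varepsilon)^{O(1)}$.*

*Proof.* For the first assertion, evaluate $\varphi$ on $X$ with error at most $\frac\varepsilon2\max_jw_j\le\frac\varepsilon2\varphi^*$.

For the second, we encode the search for a clique of size $d$ in a graph on $\{1,\dots,M\}$, where $2\le d\le M$ and there is at least one edge. We label the vertices by a Sidon set, a standard device that is also used in [6]. Put $\beta_a=16(a+2Ma^2)$. The sum $\beta_a+\beta_{a'}$ determines $a+a'$ and $a^2+a'^2$, and hence the pair $\{a,a'\}$.

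*A system of linear forms.* Let $k$ be the least power of two with $k\ge2d+2$. For each $J\subset\{1,\dots,d\}$ with $|J|\le2$, define a balanced vector $\sigma^J$ as follows. For $i=1,\dots,k/2$, its entries in positions $2i-1,2i$ are $(1,-1)$ if $i\in J$, and $(-1,1)$ otherwise. Then

$$\sigma^{\{i,j\}}+\sigma^\emptyset=\sigma^{\{i\}}+\sigma^{\{j\}}. \tag{3}$$

By permuting the columns of a Hadamard matrix, complete each $\sigma^J$ to a set of $k-1$ orthogonal balanced vectors. Let $\Lambda$ be the list of all the vectors so obtained, with repetitions. On the hyperplane $H=\{\xi:\sum\xi_j=0\}$,

$$\sum_{\sigma\in\Lambda}\langle\sigma,\xi\rangle^2=A|\xi|_2^2,\qquad A=k\Big(1+d+\binom d2\Big). \tag{4}$$

Give each member $\sigma$ of the list a target set $T_\sigma$:

- $\{0\}$ for $\sigma^\emptyset$;
- $\{\beta_1,\dots,\beta_M\}$ for each $\sigma^{\{i\}}$;
- $\{\beta_a+\beta_{a'}:aa'\text{ is an edge}\}$ for each $\sigma^{\{i,j\}}$;
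- all multiples of 4 in $[-W,W]$ for each completing vector, where $W=48dM^3$.

Let $F(\xi)=\sum_{\sigma\in\Lambda}\operatorname{dist}(\langle\sigma,\xi\rangle,T_\sigma)^2$. We claim that $\min_HF=0$ if there is a $d$-clique, and $\min_HF\ge1$ otherwise.

Given a clique with vertices $\pi_1,\dots,\pi_d$, put $\lambda_i=\beta_{\pi_i}/4$ for $i\le d$. Put $\lambda_{d+1}=-\sum_{i\le d}\lambda_i$, and $\lambda_i=0$ for larger $i$. The vector $\xi=(\lambda_1,-\lambda_1,\lambda_2,-\lambda_2,\dots)$ lies in $H$ and satisfies $\langle\sigma^J,\xi\rangle=\sum_{i\in J}\beta_{\pi_i}$. Its entries are multiples of 4, and $|\xi|_1\le W$. So $F(\xi)=0$.

Conversely, let $F(\xi)<1$, and let $\tau_J$ be the target nearest to $\langle\sigma^J,\xi\rangle$. By (3), $|\tau_{\{i,j\}}-\tau_{\{i\}}-\tau_{\{j\}}|<4$. All three numbers are multiples of 16, so the difference is zero. Hence the vertices with labels $\tau_{\{1\}},\dots,\tau_{\{d\}}$ are pairwise adjacent. This proves the claim.

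*Passage to $G$.* For a finite set $T$ of multiples of 4,

$$\tfrac12\zeta^2-\tfrac12\operatorname{dist}(\zeta,T)^2=\max_{\tau\in T}\big(\tau\zeta-\tfrac12\tau^2\big)=\text{const}+\frac{\min T+\max T}2\,\zeta+\sum\frac{\tau'-\tau}2\,\Big|\zeta-\frac{\tau+\tau'}2\Big|,$$

where the sum is over consecutive elements $\tau<\tau'$ of $T$. For each $\sigma\in\Lambda$ and each such pair in $T_\sigma$, introduce $(\tau'-\tau)/2$ coordinates, with vector $\sigma$ and number $u=-(\tau+\tau')/2$. These numbers are even and lie in $[-W,W]$, so $\ell=O(\log M)$ suffices.

Take $b=1$, and put $y^0=\sum_\sigma\frac12(\min T_\sigma+\max T_\sigma)\sigma$. Summing the last identity over $\Lambda$ and using (4), we obtain for $\xi\in H$

$$-\tfrac12F(\xi)=\text{const}+\max_{z\in Z}\big\{\langle y(z)+y^0,\xi\rangle+\langle u,z\rangle\big\}-\tfrac A2|\xi|_2^2.$$

Since $y(z)+y^0\in H$, maximizing over $\xi\in H$ gives

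$$\max_ZG=K-\tfrac12\min_HF,\qquad\text{for }\alpha=1/A,\ c=y^0/A,$$

where $K$ is a rational number computable in time $M^{O(1)}$.

*Conclusion.* The quantities $m$, $|y^0|_\infty$ and $B$ are $M^{O(1)}$. Apply Proposition 3 with an admissible $\eta$ for which $1/\eta$ is an integer of size $M^{O(1)}$ and $B\eta\le1/16$. The instance has $n=O(d+\log M)$ districts and length $M^{O(1)}$. By part (a) of that proposition,

$$\eta^{-2}(e^{\eta m}\varphi^*-K_\eta)\ \ \begin{cases}\ge K-1/16&\text{if there is a $d$-clique,}\\ \le K-7/16&\text{otherwise.}\end{cases}$$

So a solution with relative error $\varepsilon=M^{-C}$ decides the question, for a suitable constant $C$.

Finally, divide the $N$ vertices of a graph into $d=\lceil\sqrt N\rceil$ groups of size at most $d$. Form a new graph whose vertices are the proper 3-colourings of the individual groups. Join two of them if they belong to different groups and create no monochromatic edge. Pad it with isolated vertices so that $M=d3^d$. It has a $d$-clique exactly when the original graph is 3-colourable.

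Here $n=O(\sqrt N)$ and $I/\varepsilon=2^{O(\sqrt N)}$. An algorithm with the stated running time would thus decide 3-colourability in time $2^{o(N)}$. □

## 6. Discussion

(i) We have determined the order of the exponent in Theorem 2, but not its constant, which lies between $\log_2(\pi/2)=0.651\ldots$ and $1$. It is significant that the lower value exceeds $1/2$. Améndola *et al.* [1] bound the number of nondegenerate critical points of a mixture of $n$ Gaussians in $R^m$ by $2^{m+\binom n2}(5+3m)^n$. For translates of one Gaussian, one may restrict to the affine hull of the centres, and the bound becomes $2^{n^2/2+O(n\log n)}$. For large $n$, then, translates of $e^{-|x|_1}$ can produce more modes than translates of a Gaussian can produce nondegenerate ones, in any dimension.

(ii) The instances in Theorems 2–4 have dimension exponential in $n$, which is unavoidable by the bound $(em)^{n-1}$. Their local solutions also have nearly equal values. They are therefore no evidence against the method of [15] in the plane. There, under the hypotheses of Theorem 3, the same proof gives at most $n^2+1$ iterations.

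(iii) In the proof of Theorem 4, $G$ is a separable convex quadratic function of $n$ linear forms in $z$ with coefficients $\pm1$. Under ETH, maximizing such a function over a cube thus cannot be done in time $2^{o(n^2)}$ times a polynomial. The quadratic exponent in enumeration methods such as that of [11] is consequently necessary even for these objectives.

## 7. Extensions

The bound of Theorem 4 extends to several facilities under the rectangular norm, when each district uses the nearest one. This includes the two-facility problem of [15, Section 6]. By the formula for $D$ in Proposition 2, the set $X$ contains an optimal location for every subset of the districts. One can tabulate the $2^n$ optimal values and then find the best partition by dynamic programming over subsets. The work is $2^{n^2}$ times a polynomial, counting each evaluation of a $q_j$ as one step.

The bound does not extend to general polyhedral norms. With two districts and any norm, $D$ is given by $t\ge0$ and $t_1+t_2\ge\|a_1-a_2\|$, so one of the districts is optimal. One more district changes this.

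THEOREM 5. *Let the dimension be part of the input, and let the unit ball of the norm be given by rational linear inequalities. For three districts with exponential attraction, it is NP-hard to compute $\varphi^*$ to within an error $\varepsilon$ given in binary.*

*Proof.* By the reduction of Pardalos and Vavasis [13], it is NP-hard to decide whether

$$\Phi^*:=\max_{y\in Q}\,(y_1^2-\langle c,y\rangle)\ge0,$$

for a rational vector $c$ and a nonempty rational polytope $Q=\{y\in R^d:Ay\le\beta\}$. After rescaling, we may assume that $Q\subset[-\frac12,\frac12]^d$ and $|c|_1\le1$, so that $|\Phi^*|\le3/4$. The maximum is attained at a vertex. Hence a negative $\Phi^*$ is at most $-\delta$, for a computable rational $\delta>0$ of polynomial length.

By Hoffman's bound [14, Theorem 10.5], there is a computable number $C$ of polynomial length such that every $y$ is within $C\max_i(A_iy-\beta_i)_+$ of $Q$ in the norm $|\cdot|_\infty$. Put

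$$\chi(y)=\langle c,y\rangle+3C\max_i(A_iy-\beta_i)_+,$$

and write this function as $\max_i(\langle c^i,y\rangle+\gamma_i)$. Comparing $y$ with a nearest point of $Q$ gives

$$\chi(y)\ge y_1^2-\Phi^*\quad\text{whenever }|y_1|\le1, \tag{5}$$

with equality at an optimal point $y^*\in Q$.

Choose a rational $0<\theta\le1/2$ with $\theta(|c^i|_1+|\gamma_i|)\le1/2$ for all $i$. On $R\times R^d$ define the norm

$$\|(x_0,y)\|=\max\Big\{|x_0|+|y_1|,\ |y|_\infty,\ \max_i\big|3x_0+\theta(\langle c^i,y\rangle+\gamma_ix_0)\big|\Big\}.$$

Place districts at $(0,e^1)$, $(0,-e^1)$ and $(-1,0)$, with populations $1$, $1$ and $\eta/\theta$, where $0<\eta\le\theta/6$. Let the attraction decay like $e^{-\eta t}$; multiplying the positions by $\eta$ restores the form $e^{-t}$. For $|v|\le1$ put

$$\tau(v)=3+\theta(v^2-\Phi^*)\in[2,4],\qquad P(v)=2e^{-\eta}\cosh\eta v+\frac\eta\theta\,e^{-\eta\tau(v)}.$$

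At $(0,y^*)$ the three distances are $1-y_1^*$, $1+y_1^*$ and $\tau(y_1^*)$. So $\varphi^*\ge P(y_1^*)$.

For an arbitrary point $(x_0,y)$, let $v$ be the projection of $y_1$ onto $[-1,1]$, and put $r=|x_0|+|y_1-v|$. The first two distances are at least $r+1\mp v$. By (5), applied with $y_1$ replaced by $v$, the third is at least $\tau(v)-4r$. Therefore

$$\varphi(x_0,y)\le2e^{-\eta(1+r)}\cosh\eta v+\frac\eta\theta\,e^{-\eta(\tau(v)-4r)_+}.$$

The right side decreases in $r$. Indeed, for $r<\tau(v)/4\le1$ its derivative is at most $\eta(-2e^{-2\eta}+4\eta/\theta)<0$, and for larger $r$ the last term is constant. Hence $\varphi(x_0,y)\le P(v)$.

In the expansion of $P(v)$, the terms $\pm\eta^2v^2$ cancel. We obtain

$$\varphi^*=2e^{-\eta}+\frac\eta\theta\,e^{-3\eta}+\eta^2\Phi^*+O(\eta^3),$$

with an absolute implied constant. Take $\eta$ to be a small constant multiple of $\min\{\theta,\delta\}$. Then an approximation of $\varphi^*$ to within $\eta^2\delta/4$ decides whether $\Phi^*\ge0$. □
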